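# The Exact Breakdown Point of Comparative Gradient Elimination (CGE) under Exponential Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparative gradient elimination (CGE) protects distributed stochastic gradient descent (D-SGD) against $f$ Byzantine agents out of $n$ by discarding the $f$ longest vectors. Gupta, Liu and Vaidya proposed applying it to exponential averages of the gradients, and found experimentally that a larger averaging parameter $\beta$ helps. We ask how many faulty agents the combination tolerates, and answer exactly for all step-sizes up to the inverse smoothness constant. The breakdown point has a closed form and is the same for strongly convex and nonconvex losses. It equals $1/3$ up to a critical value of $\beta$, and then *falls to zero* like $\sqrt{1-\beta}$. Below it, we prove convergence under bounded variance alone. Above it, agents that merely rotate their own gradients cause exponential divergence. We also find the best breakdown point of any norm-based filter, and show that re-centering CGE removes the collapse.

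## I. Introduction

A gradient-filter lets a server learn from many agents even though some of them send incorrect gradients. Faulty agents can hide within the noise of the correct gradients, so it has become standard to average each agent's gradients over time before filtering [1], [4], [5]. We study the effect of this averaging on the number of faults that can be tolerated.

**Fault-tolerance in distributed learning:** A trusted server minimizes an expected loss $Q:\mathbb R^d\to\mathbb R$ with $n$ synchronous agents. Non-faulty agents return unbiased gradients with variance at most $\sigma^2$. Up to $f$ agents, where $1\le f<n/2$, return arbitrary vectors. An algorithm *tolerates* $f$ faulty agents if its estimates $w^t$ satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla Q(w^t)\|^2\le C\sigma^2$$
for every $\mu$-smooth loss that is bounded below. The bound must hold for every dimension, initial point, faulty behavior and resolution of ties. The constant $C$ may depend on $n,f,\mu$ and the parameters of the algorithm.

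**CGE with exponential averaging:** Filters such as the median return the common value whenever the non-faulty vectors agree. CGE does not. Even without noise, it lets faulty agents push in any direction, with a strength proportional to the length of the correct vector. Averaging, in turn, gives the estimate inertia, so that it oscillates around a minimum. As $\beta$ grows, the damping of this oscillation weakens, but the relative strength of the push does not. We determine the point at which the push wins.

### A. Summary of contributions

- **The exact threshold:** Theorems 1 and 2 give the following answer, where $\eta$ is the step-size.

> **Theorem (Informal).** Let $0<\beta<1$ and $\eta\mu(n-2f)\le1$. CGE with exponential averaging tolerates $f$ faulty agents if and only if $n>3f$ and
> $$\eta\mu\Big[(1+\beta)(n-2f)-2\sqrt{\beta(n-f)(n-3f)}\Big]<1-\beta. \tag{1}$$

  At the largest step-size in this range, the condition reads $f/(n-2f)<\sqrt{1-\beta}$. For any fixed $n$ and any fixed step-size in the range, a single faulty agent causes divergence once $\beta$ is close enough to $1$.

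- **Every quadratic loss is affected:** As $\beta\to1$, the threshold of each convex quadratic with largest curvature $\mu$ is within a factor $\pi/2$ of the worst case. This factor is exact in dimension one (Theorem 3).

- **Every norm-based filter is affected:** We find the best threshold among filters whose weights depend only on ratios of norms. It also tends to zero (Theorem 4).

- **A remedy:** If norms are measured from the previous output, then $n>5f$ suffices for every $\beta$ (Theorem 5).

### B. Comparisons with Related Work

- **CGE without averaging:** The theorem of [1] requires $\lambda$-strong convexity and $f/n<\lambda/(2\lambda+\mu)$. Averaging is studied there only experimentally. Zhou et al. [2] identified the breakdown point $1/3$ without averaging, assuming uniformly bounded gradient deviations. Our Lemma 1 is a mean-square refinement of the error bounds of Ghosh et al. [3] and of [2].

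- **Averaging with other filters:** The analyses in [4]–[7] use robustness conditions that force zero error when the non-faulty inputs coincide. They do not cover CGE, and [5] explicitly sets it aside. We know of no earlier convergence theorem for CGE with averaging. Known attacks on momentum include an empirical one against centered clipping that uses orthogonal perturbations [8], and one in which the faulty identities change over time [9]. The attack in Theorem 2 uses fixed identities, no memory, and no access to other agents' messages.

- **Inexact momentum methods:** Our tools come from robust control, as applied to optimization in [10]–[12]. In those works the error enters the gradient, whereas here it enters after the averaging. On a quadratic, our threshold is a complex stability radius in the sense of [13]. Rotating planar trajectories are also used in [14], which shows that momentum can fail on general losses at parameters that are stable on quadratics. The main step of our proof (Lemma 2) rules out such a gap in our step-size range, even for nonconvex losses.

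## II. Algorithm

Let $\mathsf{CGE}_f\{y_1,\dots,y_n\}$ be the sum of the $n-f$ vectors of smallest Euclidean norm. We analyze the scheme of [1], with the averages initialized at zero.

> **Algorithm 1: D-SGD with CGE and exponential averaging.** Choose $w^0$, $\eta>0$ and $\beta\in[0,1)$. Set $h_i^{-1}=0$. In iteration $t\ge0$:
>
> ⋄ **Step S1 (averaging):** The server sends out $w^t$, receives $g_i^t$ from each agent $i$, and sets $h_i^t=\beta h_i^{t-1}+(1-\beta)g_i^t$.
>
> ⋄ **Step S2 (filtering):** The server sets $w^{t+1}=w^t-\eta\,\mathsf{CGE}_f\{h_1^t,\dots,h_n^t\}$.

A faulty agent can give $h_i^t$ any value by its choice of $g_i^t$.

**Complexity:** An iteration costs the server $O(n(d+\log n))$ operations.

### A. Fault-Tolerance Property

**Assumption 1 (Bounded variance).** Conditionally on the past, the gradients of the non-faulty agents are independent, have mean $\nabla Q(w^t)$, and satisfy $\mathbb E\|g_i^t-\nabla Q(w^t)\|^2\le\sigma^2$.

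**Assumption 2 (Lipschitz smoothness).** The gradient $\nabla Q$ is $\mu$-Lipschitz, and $Q^*=\inf Q$ is finite.

Write $\Delta=Q(w^0)-Q^*$, and define
$$\gamma=\eta(n-2f),\qquad s=\gamma\mu,\qquad \delta=\frac f{n-2f},\qquad K=\max\Big\{1,\ s\,\frac{1+\beta}{1-\beta}\Big\}.$$
For $0<s\le1$, define the *critical ratio* $\delta_*=\delta_*(s,\beta)$ by
$$\delta_*=\begin{cases}1, & K=1,\\[4pt] \sqrt{1-\dfrac1{4\beta}\Big(1+\beta-\dfrac{1-\beta}{s}\Big)^2}, & K>1.\end{cases} \tag{2}$$
The *fault-tolerance margin* is
$$\alpha=1-\delta/\delta_* .$$
Thus $\alpha>0$ means $f/n<\delta_*/(1+2\delta_*)$. For $\beta>0$, this is equivalent to $n>3f$ together with (1), because $(n-2f)^2(1-\delta^2)=(n-f)(n-3f)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $s\le1$ and $\alpha>0$. Let*
$$\mathsf M^2=\frac{54K^2}{\alpha^2}\cdot\frac fn\,(1-\beta)\,\sigma^2 .$$
*Then, for all $T\ge1$, Algorithm 1 satisfies*
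$$\frac1T\sum_{t<T}\mathbb E\|\nabla Q(w^t)\|^2\le\frac{32K\Delta}{\alpha\gamma T}+16\,\mathsf M^2. \tag{3}$$
*Suppose also that $\|\nabla Q\|^2\ge2\lambda(Q-Q^*)$ for some $\lambda\in(0,\mu]$, as is the case for $\lambda$-strongly convex $Q$. Then, with $\rho=\big(1+\frac{\alpha\gamma\lambda}{24K}\big)^{-1}$,*
$$\mathbb E\,Q(w^t)-Q^*\le2\rho^t\Delta+\frac{24\,\mathsf M^2}{\lambda}. \tag{4}$$

For the converse, identify $\mathbb R^2$ with $\mathbb C$.

**Gradient-rotation fault:** A faulty agent computes a correct stochastic gradient and multiplies it by a fixed $\omega\in\mathbb C$ with $|\omega|\le1$. The gradient-reverse fault of [1] is the case $\omega=-1$.

**Theorem 2.** *Let $Q(w)=\frac\mu2\|w\|^2$ on $\mathbb R^2$, $w^0\ne0$ and $s\le1$.*

*(a) If $\alpha<0$, there are $\omega$, $R>1$ and $C$, depending only on $n,f,s,\beta$, with the following property. Under $f$ gradient-rotation faults and any noise satisfying Assumption 1, the sequence $R^{-t}\|w^t\|$ has a positive limit with probability at least $1-C\sigma/\|\nabla Q(w^0)\|$.*

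*(b) If $\alpha=0$, $\sigma=0$, and ties favor the faulty agents, then for some $\omega$ the sequence $\|w^t\|$ has a positive limit.*

The breakdown point is therefore $\delta_*/(1+2\delta_*)$. It is attained on a perfectly conditioned loss, so the condition number plays no role. By (2), $\delta_*$ is non-increasing in $\beta$, and $\delta_*\sim\sqrt{(1-\beta)/s}$ as $\beta\to1$.

Table I evaluates the threshold for the system size used in [1]. The values $\beta\le0.6$ tabulated there for $f=8$ are safe for every $s\le1$. The common choice $\beta=0.9$ is not safe at $s=1$.

*Table I. Largest tolerable $f$ for $n=40$.*

| $\beta$ | 0 | 0.6 | 0.9 | 0.99 | 0.999 | 0.9995 |
|---|---|---|---|---|---|---|
| $s=1$ | 13 | 11 | 7 | 3 | 1 | 0 |
| $s=0.1$ | 13 | 13 | 12 | 7 | 3 | 2 |

Averaging does help when the step-size is reduced with it. Let $n>3f$ and $\Delta>0$, and choose
$$1-\beta=\min\Big\{1,\sqrt{n\mu\Delta/(f\sigma^2T)}\Big\},\qquad s=\frac{1-\beta}{1+\beta}.$$
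Then $K=1$ and $\alpha=(n-3f)/(n-2f)$, and the right side of (3) is
$$O\bigg(\frac1{\alpha^2}\bigg(\frac{\mu\Delta}T+\sigma\sqrt{\frac{f\mu\Delta}{nT}}\bigg)\bigg).$$
For $f/n$ bounded away from $1/3$, this is the order obtained for other filters in [4], [6]. CGE achieves it without a clipping radius and without computing pairwise distances.

## III. Other Losses and Other Gradient-Filters

### A. Arbitrary quadratic losses

Theorem 2 uses two directions of equal curvature. With only one such direction, the faulty agents can pump the oscillation like a swing, at the cost of a constant factor.

**Theorem 3.** *Let $\sigma=0$, and fix $s\in(0,1]$ and $\epsilon\in(0,1)$. There is $\beta_0=\beta_0(s,\epsilon)<1$ such that the following holds for every $\beta\ge\beta_0$ and every convex quadratic $Q$ that is bounded below and has largest Hessian eigenvalue $\mu$.*

*(a) If $\delta\ge(\frac\pi2+\epsilon)\sqrt{(1-\beta)/s}$, then from every non-optimal $w^0$ the faulty agents can make $Q(w^t)$ unbounded.*

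*(b) If $d=1$ and $\delta\le(\frac\pi2-\epsilon)\sqrt{(1-\beta)/s}$, then $w^t$ always converges to the minimum.*

### B. Arbitrary norm-based filters

Call a filter *norm-based* if its update is $w^{t+1}=w^t-\hat\eta\sum_i c_ih_i^t$, where the weights $c_i\ge0$ are fixed functions of $(\|h_1^t\|,\dots,\|h_n^t\|)$ that are invariant under a common rescaling. We normalize so that $\sum_ic_i=1$ when all norms are equal.

CGE is one example. Another is comparative clipping [16], which shortens the $f$ longest vectors to the $(f+1)$-th largest norm and then averages all $n$ vectors.

**Theorem 4.** *Let $\gamma_0=\hat\eta(n-f)/n$, $s_0=\gamma_0\mu\le1$ and $\delta_0=f/(n-f)$.*

*(a) If $\delta_0>\delta_*(s_0,\beta)$, then the faulty agents can make any norm-based filter diverge exponentially on the instance of Theorem 2, with $\sigma=0$.*

*(b) If $\delta_0<\delta_*(s_0,\beta)$, then Theorem 1 holds for comparative clipping, with $(\gamma_0,s_0,\delta_0)$ in place of $(\gamma,s,\delta)$ and $4n$ in place of $54f/n$.*

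### C. Re-centered CGE

We borrow from centered clipping [4] the idea of measuring vectors from the previous output. Set $v^{-1}=0$, and replace Step S2 by
$$v^t=v^{t-1}+\frac{\mathsf{CGE}_f\{h_1^t-v^{t-1},\dots,h_n^t-v^{t-1}\}}{n-2f},\qquad w^{t+1}=w^t-\gamma v^t. \tag{5}$$
The time complexity is unchanged.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, $s\le1$ and $n>(3+2s)f$. Then $\alpha'=1-(1+2s)\delta$ is positive, and for every $\beta\in[0,1)$ the update (5) satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla Q(w^t)\|^2\le\frac{CK^2}{\alpha'^2}\Big(\frac\Delta{\gamma T}+\frac fn(1-\beta)\sigma^2\Big),$$
*where $C$ is an absolute constant. In particular, $n>5f$ suffices for all $s\le1$ and all $\beta$. The number $5$ cannot be lowered.*

## IV. Summary

Exponential averaging reduces the noise seen by CGE. However, once $1-\beta$ is small relative to the step-size, it also reduces the number of faulty agents that CGE tolerates. Condition (1) describes this trade-off exactly. The collapse affects all norm-based filters and disappears after re-centering. Our results concern homogeneous data and $s\le1$. We do not determine the threshold for larger steps.

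## V. Appendix: Proofs

### A. Useful Observations and Lemmas

Write
$$a=1-\beta,\qquad b=1+\beta,\qquad \chi=sb-a .$$
Note that $b^2-a^2=4\beta$. Write the update as $w^{t+1}=w^t-\gamma v^t$. With $m^{-1}=0$, define
$$p^t=\nabla Q(w^t),\qquad m^t=\beta m^{t-1}+ap^t,\qquad e^t=v^t-m^t,\qquad u^t=p^t-m^{t-1}.$$
These definitions give
$$m^t=m^{t-1}+au^t,\qquad p^t=m^t+\beta u^t,\qquad p^{t+1}=m^t+u^{t+1}. \tag{6}$$
Fix a set $\mathcal H$ of $n-f$ non-faulty agents, and let $\xi_i^t=h_i^t-m^t$ for $i\in\mathcal H$.

**Lemma 1.** *Algorithm 1 satisfies*
$$\|e^t\|\le\delta\|m^t\|+\nu_t, \tag{7}$$
*where*
$$(n-2f)\,\nu_t=\Big\|\sum_{i\in\mathcal H}\xi_i^t\Big\|+2\Big(f\sum_{i\in\mathcal H}\|\xi_i^t\|^2\Big)^{1/2}.$$
*If $n>3f$, then $\mathbb E\,\nu_t^2\le\bar\nu^2:=54(f/n)\,a\sigma^2$.*

*Proof.* Let $\mathcal H_0$ consist of the first $n-2f$ members of $\mathcal H$ in the server's sorted order, and let $\mathcal H_1$ consist of the last $f$. Each member of $\mathcal H_0$ is followed by at least $f$ agents, so it is retained. Together they contribute
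$$(n-2f)m^t+\sum_{\mathcal H}\xi_i^t-\sum_{\mathcal H_1}\xi_i^t .$$
The other $f$ retained vectors are the shortest ones outside $\mathcal H_0$. Their norms therefore sum to at most
$$\sum_{\mathcal H_1}\|h_i^t\|\le f\|m^t\|+\sum_{\mathcal H_1}\|\xi_i^t\|.$$
The Cauchy–Schwarz inequality now gives (7).

Next, $\xi_i^t=a\sum_{j\le t}\beta^{t-j}(g_i^j-p^j)$. By Assumption 1, the summands are orthogonal in $L^2$ across agents and iterations. Hence $\mathbb E\|\sum_{\mathcal H}\xi_i^t\|^2$ and $\sum_{\mathcal H}\mathbb E\|\xi_i^t\|^2$ are both at most $(n-f)a\sigma^2$. By Minkowski's inequality, for $n>3f$,
$$\mathbb E\,\nu_t^2\le(1+2\sqrt f)^2\,\frac{n-f}{(n-2f)^2}\,a\sigma^2\le9f\cdot\frac6n\,a\sigma^2. \qquad\blacksquare$$

Conversely, when $\sigma=0$, the faulty agents can produce any error with $\|e^t\|<\delta\|m^t\|$. They set their averages to $e^t/\delta$, and all $f$ of them are retained.

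**Convention for Lemmas 2 and 3 and Theorem 1.** If $\chi<0$, we enlarge the Lipschitz constant $\mu$ until $s=a/b\le1$. This leaves $\gamma$, $K=1$ and $\delta_*=1$ unchanged. We may thus assume
$$\chi\ge0,\qquad K=\frac{sb}a,\qquad 1-\frac1K=\frac\chi{sb},\qquad \delta_*^2=1-\frac{\chi^2}{4\beta s^2}.$$
If $\beta=0$, then $\chi=0$, and we read $\chi^2/\beta$ as $0$. Define $\Lambda=(1+K)\delta_*^2$ and
$$S_t=\frac\chi{as}\|m^{t-1}\|^2+\frac{1-s}{s^2}\Big(a\|u^t\|^2-\chi\langle m^{t-1},u^t\rangle\Big),$$
$$V_t=\frac4\gamma\big(Q(w^t)-Q^*\big)+S_t,\qquad r^t=Ke^t+m^t+u^{t+1}+\beta u^t .$$

**Lemma 2.** *Suppose that Assumption 2 holds and $s\le1$. Then $S_t\ge0$, $V_0\le8\Delta/\gamma$ and $\Lambda\ge2$. For every sequence of errors $e^t$,*
$$V_{t+1}-V_t\le(1+K)\|e^t\|^2-\Lambda\|m^t\|^2-\frac1K\|r^t\|^2. \tag{8}$$

*Proof.* The quadratic form $S_t$ is nonnegative if $\chi(1-s)\le4s$, and this holds because $\chi\le2s$. Since $a\le2s$ and $\|p^0\|^2\le2\mu\Delta$, we have $S_0\le a\|p^0\|^2/s^2\le4\Delta/\gamma$. This bounds $V_0$.

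To prove (8), we drop the index $t$ and mark the index $t+1$ with a prime.

*Step 1: smoothness.* For every point $x$,
$$Q(w')+\langle p',x-w'\rangle-\tfrac\mu2\|x-w'\|^2\le Q(x)\le Q(w)+\langle p,x-w\rangle+\tfrac\mu2\|x-w\|^2 .$$
The choice $x=\frac{w+w'}2+\frac{p'-p}{2\mu}$ gives the interpolation inequality of [15]:
$$\frac4\gamma\big(Q(w')-Q(w)\big)\le-2\langle p+p',v\rangle+s\Big(\|v\|^2-\frac{\|p'-p\|^2}{s^2}\Big).$$
The last bracket is nonnegative, since $\|p'-p\|\le s\|v\|$. As $s\le1$, we obtain
$$\frac4\gamma\big(Q(w')-Q(w)\big)\le-2\langle p+p',v\rangle+\|v\|^2-\frac{\|p'-p\|^2}{s^2}. \tag{9}$$

*Step 2: completing the square in $e$.* Let $Z=u'+\beta u$. By (6), $p+p'=2m+Z$ and $p'-p=u'-\beta u$. Since $v=m+e$,
$$\begin{aligned}-2\langle p+p',v\rangle+\|v\|^2&=-3\|m\|^2-2\langle m,Z\rangle-2\langle m+Z,e\rangle+\|e\|^2\\
&=(1+K)\|e\|^2-\frac{\|r\|^2}K-\Big(3-\frac1K\Big)\|m\|^2-\frac{2\chi}{sb}\langle m,Z\rangle+\frac{\|Z\|^2}K .\end{aligned}$$
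Combining this with (9),
$$V_{t+1}-V_t\le(1+K)\|e\|^2-\frac{\|r\|^2}K-\Big(3-\frac1K\Big)\|m\|^2+G, \tag{10}$$
where
$$G=-\frac{2\chi}{sb}\langle m,Z\rangle+\frac{\|Z\|^2}K-\frac{\|u'-\beta u\|^2}{s^2}+S_{t+1}-S_t .$$

*Step 3: evaluating $G$.* Substituting $m^{t-1}=m-au$ and using $1-s+\chi=\beta(1+s)$ gives
$$S_t=\frac\chi{as}\|m\|^2+\frac{1+s}{s^2}\Big(a\beta\|u\|^2-\chi\langle m,u\rangle\Big).$$
So the terms in $\|m\|^2$ cancel in $G$. Put
$$J=\frac1K+\frac1{s^2}=\frac a{sb}+\frac1{s^2}.$$
The remaining coefficients are as follows.

| Term | Coefficient in $G$ |
|---|---|
| $\lVert u'\rVert^2$ | $\frac a{sb}-\frac1{s^2}+\frac{a(1-s)}{s^2}=-\beta J$ |
| $\lVert u\rVert^2$ | $\frac{a\beta^2}{sb}-\frac{\beta^2}{s^2}-\frac{a\beta(1+s)}{s^2}=-\beta J$ |
| $\langle u,u'\rangle$ | $\frac{2a\beta}{sb}+\frac{2\beta}{s^2}=2\beta J$ |
| $\langle m,u'\rangle$ | $-\frac{2\chi}{sb}-\frac{\chi(1-s)}{s^2}=-\chi J$ |
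| $\langle m,u\rangle$ | $-\frac{2\beta\chi}{sb}+\frac{\chi(1+s)}{s^2}=\chi J$ |

Therefore
$$G=-J\big(\beta\|u'-u\|^2+\chi\langle m,u'-u\rangle\big)\le\frac{J\chi^2}{4\beta}\|m\|^2. \tag{11}$$

*Step 4: the constant.* We have
$$\frac{1+K}{s^2}=J+\frac{4\beta}{asb},\qquad \frac{\chi^2}{asb}=K-2+\frac1K .$$
Hence
$$\Lambda=1+K-\frac{1+K}{s^2}\cdot\frac{\chi^2}{4\beta}=3-\frac1K-\frac{J\chi^2}{4\beta}.$$
Together with (10) and (11), this proves (8). Finally,
$$J\chi=\frac{4\beta s-ab(1-s^2)}{s^2b}\le\frac{4\beta}{sb}.$$
Thus $J\chi^2/(4\beta)\le\chi/(sb)=1-1/K$, which gives $\Lambda\ge2$. $\blacksquare$

**Lemma 3.** *Each of $\|p^t\|^2$, $\|p^{t+1}\|^2$ and $\|u^{t+1}\|^2$ is at most*
$$\tfrac34\big(4\|m^t\|^2+(1+K)^2\|e^t\|^2+\|r^t\|^2\big).$$
*In particular, if $2\|m^t\|^2$, $(1+K)\|e^t\|^2$ and $\|r^t\|^2/K$ are all at most $W$, then the three quantities are at most $4KW$. The same implication holds with every quantity summed over $t$.*

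*Proof.* By (6) and the definition of $r$,
$$2p=m+r-Ke-(p'-p),\qquad 2p'=m+r-Ke+(p'-p),\qquad 2u'=-m+r-Ke+(p'-p).$$
Since $\|p'-p\|\le\|m\|+\|e\|$, each of these vectors has norm at most $2\|m\|+(1+K)\|e\|+\|r\|$. Squaring gives the first claim. The second follows from $\frac34(3+2K)\le4K$. $\blacksquare$

### B. Proof of (3) in Theorem 1

Since $\alpha>0$, we have $\delta<1$, that is, $n>3f$. By (7), the relation $\delta=(1-\alpha)\delta_*$, and convexity of the square,
$$(1+K)\|e^t\|^2\le(1-\alpha)\Lambda\|m^t\|^2+N_t,\qquad N_t=\frac{2K\nu_t^2}\alpha. \tag{12}$$
Define
$$U_t=\alpha\Lambda\|m^t\|^2+\frac{\|r^t\|^2}K+N_t .$$
Substituting (12) in (8) gives
$$V_{t+1}+U_t\le V_t+2N_t. \tag{13}$$
By (12) and $\Lambda\ge2$, Lemma 3 applies with $W=U_t/\alpha$. Hence $\|p^t\|^2\le4KU_t/\alpha$. Summing (13) and using $V_T\ge0$,
$$\sum_{t<T}\mathbb E\|p^t\|^2\le\frac{4K}\alpha\Big(\frac{8\Delta}\gamma+\frac{4K\bar\nu^2T}\alpha\Big).$$
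This is (3), because $\mathsf M^2=K^2\bar\nu^2/\alpha^2$. $\blacksquare$

### C. Proof of (4) in Theorem 1

Keep $W=U_t/\alpha$. A nonnegative quadratic form in two vectors is at most twice its diagonal part. So, by Lemma 3,
$$S_{t+1}\le\frac2s\Big((K-1)\|m^t\|^2+\frac bK\|u^{t+1}\|^2\Big)\le\frac{(K+15)W}s\le\frac{16KW}{\gamma\lambda}.$$
Also,
$$\frac4\gamma\big(Q(w^{t+1})-Q^*\big)\le\frac2{\gamma\lambda}\|p^{t+1}\|^2\le\frac{8KW}{\gamma\lambda}.$$
Adding these bounds gives $U_t\ge\vartheta V_{t+1}$, where $\vartheta=\alpha\gamma\lambda/(24K)$. Then (13) yields $(1+\vartheta)V_{t+1}\le V_t+2N_t$. By induction,
$$\mathbb E\,V_t\le\rho^t\,\frac{8\Delta}\gamma+\frac{4K\bar\nu^2}{\alpha\vartheta}.$$
Since $Q(w^t)-Q^*\le\gamma V_t/4$, this proves (4). $\blacksquare$

### D. Proof of Theorem 2

From here on, $s$ has its original value. For $z\ne0$, let
$$\zeta(z)=\frac{b-z-\beta/z}{as}. \tag{14}$$
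We first find $z_*$ with $|z_*|=1$ and $|\zeta(z_*)-1|=\delta_*$. If $\chi\le0$, take $z_*=1$. Otherwise, write $z=e^{i\varphi}$ and $q=1-\cos\varphi$. Then
$$a^2s^2|\zeta(z)-1|^2=(as-bq)^2+a^2q(2-q)=a^2s^2-2a\chi q+4\beta q^2 .$$
Since $0<\chi\le2\beta$, the value $q=a\chi/(4\beta)$ lies in $[0,2]$. It makes the right side equal to $a^2s^2\delta_*^2$, as required.

*Part (a).* Since $\delta>\delta_*$, we can choose $z=Rz_*$ with $R>1$ such that $\zeta=\zeta(z)$ satisfies $|\zeta-1|<\delta$. Let $\omega=(\zeta-1)/\delta$, so that $|\omega|<1$.

The average of a faulty agent is $\omega(m^t+\xi_i^t)$, where $\xi_i^t$ is the averaged noise of its correct gradients. Let $X_t=\max_{i\le n}|\xi_i^t|$, so that $\mathbb E X_t\le\sqrt n\,\sigma$. There are two cases.

- If $(1-|\omega|)|m^t|>2X_t$, every faulty vector is shorter than every non-faulty one. All faulty vectors are then retained, and $|v^t-\zeta m^t|\le(1+\delta)X_t$.
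- Otherwise, $|m^t|\le2X_t/(1-|\omega|)$ and $|v^t|\le(1+\delta)(|m^t|+X_t)$.

In both cases, $|v^t-\zeta m^t|\le C_1X_t$ for a constant $C_1$.

Since $p^t=\mu w^t$, the state $Y_t=(p^t,m^{t-1})^\top\in\mathbb C^2$ satisfies
$$Y_{t+1}=\begin{pmatrix}1-as\zeta&-s\beta\zeta\\ a&\beta\end{pmatrix}Y_t-\begin{pmatrix}s(v^t-\zeta m^t)\\0\end{pmatrix}. \tag{15}$$
The matrix has determinant $\beta$ and trace $z+\beta/z$. Its eigenvalues are thus $z$, with eigenvector $(z-\beta,a)^\top$, and $\beta/z$, which has modulus less than $1$.

Let $y_t$ be the coordinate of $Y_t$ along the first eigenvector. The vector $Y_0=(p^0,0)^\top$ is not an eigenvector, because $a\ne0$. Hence $y_0$ is a fixed nonzero multiple of $p^0$.

By (15) and $\sum_tR^{-t}<\infty$, the sequence $z^{-t}y_t$ converges almost surely to some $y_\infty$ with $\mathbb E|y_\infty-y_0|\le C_2\sigma$. By Markov's inequality, $y_\infty\ne0$ with probability at least $1-C\sigma/|p^0|$.

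The other coordinate of $Y_t$ has bounded expected modulus, so it is $o(R^t)$ almost surely. Therefore $z^{-t}p^t\to(z-\beta)y_\infty$, which proves (a).

*Part (b).* Take $z=z_*$, so that $|\omega|=1$. Then $v^t=\zeta m^t$ exactly, and (15) gives $z^{-t}p^t\to(z-\beta)y_0\ne0$. $\blacksquare$

### E. Proof of Theorem 3

Let $\psi$ be a unit eigenvector of the Hessian with eigenvalue $\mu$. Put
$$\theta=\sqrt{as},\qquad x_t=\langle p^t,\psi\rangle,\qquad y_t=\sqrt{s/a}\,\langle m^t,\psi\rangle .$$
Consider errors of the form $e^t=\kappa_t\sqrt{a/s}\,\langle m^t,\psi\rangle\psi$ with $|\kappa_t|\le\kappa$.

For (a), take $\kappa=(\pi+\epsilon)/2$. All such errors can be produced, by the remark after Lemma 1. If $x_0=0$, the faulty agents first use a small error along $\psi$ to make $x_1\ne0$. This is possible because $m^0\ne0$.

For (b), take $\kappa=\pi/2-\epsilon$. By (7), every possible error has this form.

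In both cases,
$$x_{t+1}=x_t-\theta y_t-a\kappa_ty_t,\qquad y_{t+1}=y_t+\theta x_{t+1}-ay_t .$$
Below, $O(\cdot)$ refers to $\theta\to0$, with constants depending only on $s$ and $\kappa$. Note that $a=\theta^2/s$.

Without the two terms containing $a$, the map preserves $E_t=x_t^2+y_t^2-\theta x_ty_t$ exactly. Let $\varphi_t$ be the polar angle of a nonzero state $(x_t,y_t)$. Then $\varphi_{t+1}=\varphi_t+\theta+O(\theta^2)$ and
$$\ln\frac{E_{t+1}}{E_t}=-2a\big(\kappa_t\sin\varphi_t\cos\varphi_t+\sin^2\varphi_t\big)+O(\theta^3).$$

Let $L=\lceil2\pi/\theta\rceil$. For $j\le L$, we have $\varphi_{t+j}=\varphi_t+j\theta+O(\theta)$. Comparing the sum over $L$ steps with the integral of a Lipschitz function gives
$$\ln\frac{E_{t+L}}{E_t}\le\frac{2a}\theta\int_0^{2\pi}\big(\kappa|\sin\varphi\cos\varphi|-\sin^2\varphi\big)\,d\varphi+O(\theta^2)=\frac{2\theta}s(2\kappa-\pi)+O(\theta^2).$$
Equality holds, up to the $O(\theta^2)$ term, for the choice $\kappa_t=-\kappa\operatorname{sign}(x_ty_t)$.

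For small $\theta$, it follows that $E_t\to0$ in case (b). In case (a), the stated choice makes $E_t\to\infty$. Since $y_t$ is a scaled average of $x_0,\dots,x_t$, the sequence $x_t$ is then unbounded. So is $Q(w^t)-Q^*\ge x_t^2/(2\mu)$. $\blacksquare$

### F. Proof of Theorem 4

*Part (a).* Let the faulty agents be the $f$ agents with the largest weights when all norms are equal. Their total weight is some $c\ge f/n$. If they rotate their gradients by $\omega$ with $|\omega|=1$, all norms remain equal. Then $w^{t+1}=w^t-\gamma_0\zeta m^t$, where
$$\zeta=\frac n{n-f}(1-c+c\,\omega).$$
As $\omega$ varies, $\zeta$ traces a circle whose closed disc contains $\{\zeta:|\zeta-1|\le\delta_0\}$.

The map $z\mapsto z+\beta/z$ sends $\{|z|>1\}$ onto the exterior of an ellipse. Hence the set $\mathcal U=\{\zeta(z):|z|>1\}$, defined by (14) with $s=s_0$, has a convex complement. Since $\delta_0>\delta_*$, the disc meets $\mathcal U$ by Section V-D. Its boundary circle must therefore meet $\mathcal U$ too. For the corresponding $\omega$, (15) gives exponential divergence as before.

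*Part (b).* Let $\tau$ be the clipping level and $H=\max_{i\in\mathcal H}\|h_i^t\|$. One of the $f+1$ longest vectors belongs to $\mathcal H$, so $\tau\le H$.

Clipping changes the sum over $\mathcal H$ by at most $f(H-\tau)$. The other $f$ vectors contribute at most $f\tau$. Since $v^t$ is the clipped sum divided by $n-f$, and $\delta_0<1$,
$$\|e^t\|\le\max_{\mathcal H}\|\xi_i^t\|+\delta_0H\le\delta_0\|m^t\|+2\max_{\mathcal H}\|\xi_i^t\| .$$
This is (7) with $\bar\nu^2=4na\sigma^2$. The proof of Theorem 1 uses nothing else about the filter. $\blacksquare$

### G. Proof of Theorem 5

The non-faulty inputs in (5) are $(m^t-v^{t-1})+\xi_i^t$. Moreover, $m^t-v^{t-1}=au^t-e^{t-1}$, with $e^{-1}=0$. The proof of Lemma 1 therefore gives
$$\|e^t\|\le\delta\big(a\|u^t\|+\|e^{t-1}\|\big)+\nu_t. \tag{16}$$

Fix $T$. For the analysis only, continue the run with $e^t=0$ for $t\ge T$. For a sequence $x$, write $|x|_2^2=\sum_{t\ge0}\|x^t\|^2$. Put
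$$\bar V=8\Delta/\gamma,\qquad W=\bar V+(1+K)|e|_2^2,\qquad D=\sqrt{\bar V}+|e|_2 .$$
Summing (8) gives $2|m|_2^2+|r|_2^2/K\le W$. Together with Lemma 3, this shows that $u$ is square-summable and
$$|p|_2^2\le4KW,\qquad |m|_2\le\sqrt K\,D,\qquad |v|_2\le2\sqrt K\,D. \tag{17}$$

We claim that
$$a|u|_2\le\|p^0\|+2sD. \tag{18}$$
If $K=1$, use $u^0=p^0$ and $u^{t+1}=\beta u^t+(p^{t+1}-p^t)$. These give $a|u|_2\le\|p^0\|+s|v|_2$, and (18) follows from (17).

If $K>1$, sum the identities
$$\|m^t\|^2-\|m^{t-1}\|^2=2a\langle m^t,u^t\rangle-a^2\|u^t\|^2=2a\langle m^{t-1},u^t\rangle+a^2\|u^t\|^2$$
over $t\ge0$. The left side sums to zero. Since $p^{t+1}-p^t=u^{t+1}-\beta u^t$, we obtain
$$\sum_t\langle m^t,p^{t+1}-p^t\rangle=-\frac{ab}2|u|_2^2 .$$
By (17) and $K=sb/a$,
$$a^2|u|_2^2\le\frac{2as}b\,|m|_2\,|v|_2\le4s^2D^2,$$
which again gives (18).

Now combine (16), (18) and $\|p^0\|\le\sqrt{\bar V}$ to get
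$$\alpha'|e|_2\le3\sqrt{\bar V}+\Big(\sum_{t<T}\nu_t^2\Big)^{1/2}.$$
Substituting this in $|p|_2^2\le4KW$ and taking expectations,
$$\sum_{t<T}\mathbb E\|p^t\|^2\le\frac{K^2}{\alpha'^2}\big(148\,\bar V+16\,T\bar\nu^2\big).$$
This is the stated bound.

Finally, let $n<5f$, so that $\delta>1/3$. Take $s=1$, $\beta=0$, $\sigma=0$, and $Q(w)=\mu w^2/2$ on $\mathbb R$ with $w^0\ne0$. Choose $\delta'\in(1/3,\delta)$. The faulty agents can produce $e^t=\delta'(p^t-v^{t-1})$ in every iteration. Then $p^1=-\delta'p^0$ and
$$p^{t+1}=-\delta'(2p^t-p^{t-1}),\qquad t\ge1 .$$
The signs alternate, so $|p^{t+1}|=\delta'(2|p^t|+|p^{t-1}|)$. This sequence diverges because $3\delta'>1$. $\blacksquare$
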